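\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\be}{\mathbf e}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\gen}{gen}
\DeclareMathOperator{\KL}{KL}

\title{Fine-tuning before convergence:\\The exponential price of domain discrepancy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much the domain discrepancy of He and Tao can guarantee about a fine-tuned model. Their theory treats pre-training and fine-tuning as two Ornstein-Uhlenbeck processes. It bounds the generalization error at convergence by $\mathcal O(\sqrt{(D+\log N)/N})$, where $D$ compares the two steady distributions and $N$ is the target sample size. We prove matching upper and lower bounds at every stage of fine-tuning. If the process retains a correlation $\rho$ with its starting point, the worst-case error is of order $\min\{1,\sqrt{(D+\rho^2e^{D})/N}\}$. Thus (1) at convergence, only the $\log N$ term can be removed; and (2) before convergence, the sample complexity is exponential in the discrepancy. We also obtain the sharp rate when the reverse discrepancy is known. In particular, symmetrizing $D$ gives a quadratic sample complexity. With $d$ parameters, the sample complexity for constant error is of order $d\log(1+e^D/d)$. Finally, the exponential price is paid by stochastic gradient descent itself: in Gaussian linear regression with label noise, its error can be arbitrarily close to one while $D\le\log N+\mathcal O(1)$.
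\end{abstract}

\section{Introduction}

Many learning systems are now built by adapting one large pre-trained model to a small target dataset. \citet{he2022} call this the super-model paradigm and describe it as a two-stage diffusion. Stochastic gradient descent (SGD) first converges to a Gaussian distribution $Q_{PT}$ on the source domain. It is then restarted on $N$ target examples and converges to another Gaussian distribution $Q_{FT}$. Their PAC-Bayesian analysis gives, with probability at least $1-\delta$,
\begin{equation}
\label{eq:ht}
\mathcal R(Q_{FT})\le\hat{\mathcal R}(Q_{FT})+\sqrt{\frac{D+2\log(1/\delta)+2\log N+4}{4N-2}},
\end{equation}
where $\mathcal R$ is the expected risk, $\hat{\mathcal R}$ is the empirical risk, and $D=2\KL(Q_{FT}\|Q_{PT})$ is the \emph{domain discrepancy}. They conclude that $D$ determines the generalization on the target domain.

Eq.~\eqref{eq:ht} concerns the end of the second diffusion, where the initialization has been forgotten. In this model, pre-training affects the learned parameter only if fine-tuning stops at a finite time $t$. It is therefore important to know whether $D$ also controls the distribution $Q_t$ at that time.

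In this paper, we answer this question up to universal constants. Let $D'=2\KL(Q_{PT}\|Q_{FT})$ be the reverse discrepancy. Let $\rho\in[0,1]$ be the autocorrelation of the fine-tuning process at the stopping time, so that $\rho=0$ means convergence. We show that the worst-case generalization error is of order $\min\{1,\sqrt{\Psi_\rho(D,D')/N}\}$, where
\[
\Psi_\rho(D,D')=\max_{a,b\ge1}\left\{a(1+\rho^2b):\ a-1+\log b\le D,\ \ b-1+\log a\le D'\right\}.
\]
The lower bound is on the error itself. Hence no other prior or proof technique can improve it.

These results have the following implications:
\begin{itemize}
\item As a function of $D$ and $N$, eq.~\eqref{eq:ht} is optimal apart from its constants and its $\log N$ term.
\item A guarantee for all stopping times needs order $e^D$ examples, and this many suffice. The lower bound is attained by a two-layer linear network with a well-conditioned, strongly convex objective.
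\item Reversing the discrepancy leaves the sample complexity exponential. Symmetrizing it gives order $(D+D')^2$, so the linear dependence in eq.~\eqref{eq:ht} is still not recovered.
\item With $d$ parameters, the sample complexity for constant error is of order $d\log(1+e^D/d)$. For large $D$, the parameter size multiplies the discrepancy.
\end{itemize}

\section{Background}

This section discusses the closest earlier results.

\textbf{Steady distributions of SGD.} \citet{mandt2017} approximate SGD near a minimum by an Ornstein-Uhlenbeck process. Its steady distribution is used in generalization bounds by \citet{he2019}, \citet{he2022}, \citet{wang2024}, and \citet{tang2026}. These steady-state bounds do not cover the transition between two domains.

\textbf{Generalization at finite time.} \citet{mou2018} and \citet{dupuis2025} obtain finite-time bounds by accumulating terms along the trajectory. The closest work to ours is by \citet{harel2025}, who bound the error of a Markov algorithm at all times from its initial and steady distributions. With prior $Q_{PT}$, their complexity term is at best
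\[
\KL(Q_{PT}\|Q_{FT})+\log\sup\frac{\mathrm dQ_{FT}}{\mathrm dQ_{PT}}.
\]
This is infinite if fine-tuning increases the variance in one direction, or if it only shifts the mean. They also show that the forward divergence alone gives no such guarantee for general Markov processes. We show that it does give one in the Gaussian model, and we determine the price in both divergences.

\textbf{KL divergence between Gaussians.} \citet{zhang2021} find the largest reverse divergence for a given forward divergence, which is exponentially large. They also prove a relaxed triangle inequality, made sharp by \citet{xiao2026}. Combined with data processing, these results give $\KL(Q_t\|Q_{PT})=\mathcal O((1+D)(1+D'))$, and hence $\mathcal O((1+D)e^D)$. Our upper bound refines this estimate. Our main contribution is the converse: a large divergence need not imply overfitting, and we construct learning problems in which it does.

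\textbf{Transient overfitting.} \citet{kumar2022} show that a poorly initialized head distorts pre-trained features. Our two-layer example uses a related mechanism. \citet{levi2023} show that the test loss of Gaussian linear regression lags behind the training loss when $d\approx N$. Our SGD example uses this known lag, and shows that it occurs at logarithmic discrepancy.

\section{Notations and preliminaries}

The target sample $S=(z_1,\dots,z_N)$ is drawn i.i.d.\ from a distribution $\mathcal D$ on $\mathcal Z$, and $\theta\in\mathbb R^d$ is the parameter. Eq.~\eqref{eq:ht} requires a bounded loss, while the diffusion requires a quadratic one. We therefore distinguish the training loss $l$ from the evaluation loss $\ell$, which is measurable with values in $[0,1]$. For a distribution $Q$, write
\[
\mathcal R(Q)=\E_{\theta\sim Q}\E_{z\sim\mathcal D}\,\ell(\theta,z),\qquad
\hat{\mathcal R}(Q)=\E_{\theta\sim Q}\frac1N\sum_{i=1}^N\ell(\theta,z_i),
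\]
and $\gen(Q)=\mathcal R(Q)-\hat{\mathcal R}(Q)$. We denote the Euclidean norm by $|\cdot|$, the operator norm by $\|\cdot\|$, and the standard basis by $\be_i$.

\begin{definition}[Discrepancy; cf.\ \citealp{he2022}]
For $Q=\mathcal N(m,\Sigma)$ and $P=\mathcal N(m_0,\Sigma_0)$, let
\[
D(Q,P)=2\KL(Q\|P)=\tr(\Sigma_0^{-1}\Sigma-I)-\log\det(\Sigma_0^{-1}\Sigma)+(m-m_0)^\top\Sigma_0^{-1}(m-m_0).
\]
We abbreviate $D=D(Q_{FT},Q_{PT})$ and $D'=D(Q_{PT},Q_{FT})$.
\end{definition}

\begin{remark}
\citet{he2022} print the log-determinant with a plus sign. Their argument uses the KL divergence, which has the minus sign, and we read eq.~\eqref{eq:ht} with this correction.
\end{remark}

\section{Diffusion process in fine-tuning}

This section describes the second stage at finite time, and then a family of examples.

\subsection{Knowledge transition at finite time}

\begin{assumption}
\label{ass}
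The pre-trained distribution $Q_{PT}=\mathcal N(0,\Sigma_{PT})$ is non-degenerate and independent of $S$. The loss $l(\cdot,z)$ is a convex quadratic function. Its average over $S$ has a positive definite Hessian $A$ and a minimizer $\theta_{FT}$. The parameter follows
\[
\mathrm d\theta_t=-A(\theta_t-\theta_{FT})\,\mathrm dt+C^{1/2}\,\mathrm dW_t,\qquad\theta_0\sim Q_{PT},
\]
where $C$ is positive definite and may depend on $S$.
\end{assumption}

The learning rate and the batch size are absorbed into $C$. We call a choice of $(\mathcal D,l,\ell,\Sigma_{PT},C)$ satisfying Assumption~\ref{ass} a \emph{fine-tuning problem}. Its steady distribution is $Q_\infty=Q_{FT}=\mathcal N(\theta_{FT},\Sigma_{FT})$, where $A\Sigma_{FT}+\Sigma_{FT}A=C$. The distribution at time $t$ is
\begin{equation}
\label{eq:qt}
Q_t=\mathcal N\left((I-e^{-At})\theta_{FT},\ \Sigma_{FT}+e^{-At}(\Sigma_{PT}-\Sigma_{FT})e^{-At}\right).
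\end{equation}

\begin{definition}[Residual correlation]
Let $\rho_t=\|\Sigma_{FT}^{-1/2}e^{-At}\Sigma_{FT}^{1/2}\|$ and $\rho_\infty=0$.
\end{definition}

\begin{remark}
\label{rem:rho}
Equivalently, $\rho_t$ is the norm of the map $F\mapsto\E[F(\theta_t)\mid\theta_0=\cdot\,]$ on centered affine functions in $L^2(Q_{FT})$. Hence $\rho_t\le1$. Like $D$ and $D'$, it is invariant under linear changes of coordinates. If $A$ and $C$ commute, then $\rho_t=e^{-\lambda_{\min}(A)t}$.
\end{remark}

\subsection{A two-layer network}

Let $\mathcal Z$ be finite. Fix a map $\phi:\mathcal Z\to\mathbb R^{d-1}$ and numbers $\kappa,\varepsilon>0$. Split $\theta=(\tilde u,w)$ into a scalar head $\tilde u$ and a first layer $w$, and set
\begin{equation}
\label{eq:net}
\begin{gathered}
l(\theta,z)=-\varepsilon N\,\tilde u\,\langle w,\phi(z)\rangle+\tfrac12\tilde u^2+|w|^2,\\
\Sigma_{PT}=\diag\left((1+\kappa)\varepsilon^{-2},\,I\right),\qquad C=\diag\left(2\varepsilon^{-2},\,4I\right).
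\end{gathered}
\end{equation}
When $\phi(x,y)$ is proportional to $yx$, this is the linear margin loss of the network $x\mapsto\tilde u\langle w,x\rangle$ with weight decay. For small $\varepsilon$, every Hessian is close to $\diag(1,2I)$, so Assumption~\ref{ass} holds with $\theta_{FT}=0$.

\begin{lemma}
\label{lem:net}
Fix $S$ and $t\in[0,\infty]$. Put $V=\sum_i\phi(z_i)$ and $q=e^{-t}$. As $\varepsilon\to0$, the quantities $D$, $D'$, and $\rho_t$ converge, and
\[
\lim D\le\frac{|V|^2}6+\log(1+\kappa),\qquad
\lim D'\le3\kappa+\log\Big(1+\frac{|V|^2}6\Big),\qquad
\lim\rho_t\le3q-2q^2.
\]
Moreover, $(\varepsilon\tilde u_t,w_t)$ converges in total variation to $(u,\,G+\xi V)$. Here $G\sim\mathcal N(0,I)$ is independent of the centered Gaussian pair $(u,\xi)$, whose law does not depend on $S$, and
\[
\E u^2=1+\kappa q^2,\qquad
\E u\xi=\frac{1-q^3}3+\kappa(q^2-q^3),\qquad
0\le\E\xi^2-\kappa(q-q^2)^2\le\frac16.
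\]
\end{lemma}

\begin{remark}
The head starts with $1+\kappa$ times its steady variance, which costs only $\log(1+\kappa)$ in $D$. While it relaxes, it writes the sample-dependent vector $V$ into the first layer with an amplitude of order $\sqrt\kappa$. This extra amplitude has vanished by the time the process converges.
\end{remark}

\section{Generalization analysis before convergence}

This section states the main results. Their proofs are in Section~\ref{sec:proofs}.

\subsection{PAC-Bayesian framework}

We use a standard variant of the bound of \citet{mcallester1999} that has no $\log N$ term.

\begin{lemma}
\label{lem:pb}
Let $P$ be independent of $S$ and let $\delta\in(0,1)$. With probability at least $1-\delta$, all distributions $Q$ satisfy
\[
|\gen(Q)|\le\sqrt{\frac{\KL(Q\|P)+\log(2/\delta)}{N}}.
\]
\end{lemma}

\subsection{Generalization bound}

\begin{definition}[Transient discrepancy]
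For $\rho\in[0,1]$ and $K,K'\in[0,\infty]$, not both infinite, let $\Psi_\rho(K,K')$ be the maximum of $a(1+\rho^2b)$ over all $a,b\ge1$ such that
\begin{equation}
\label{eq:feas}
a-1+\log b\le K,\qquad b-1+\log a\le K'.
\end{equation}
\end{definition}

This function is non-decreasing in $\rho$, $K$, and $K'$.

\begin{theorem}
\label{thm:upper}
For every fine-tuning problem and every $\delta\in(0,1)$, with probability at least $1-\delta$ over $S$, all $t\in[0,\infty]$ satisfy
\[
|\gen(Q_t)|\le\sqrt{\frac{41\,\Psi_{\rho_t}(D,D')+2\log(2/\delta)}{2N}}.
\]
\end{theorem}

The bound is uniform in $t$, so the time may be chosen as a function of $S$.

\subsection{A matching lower bound}

\begin{theorem}
\label{thm:lower}
Let $N\ge1$, $\rho\in[0,1]$, and $K,K'\in[1,\infty]$, not both infinite. There is a fine-tuning problem with $d=20N+1$, evaluated by the classification error, with the following property. At time $t=\log(3/\rho)$, with probability at least $0.9$ over $S$, we have $D\le K$, $D'\le K'$, $\rho_t\le\rho$, and
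\[
\gen(Q_t)\ge\frac1{300}\min\left\{1,\sqrt{\frac{\Psi_\rho(K,K')}N}\right\}.
\]
\end{theorem}

\begin{corollary}
\label{cor}
Fix the confidence level $0.9$ and let $K\ge1$. Consider bounds on $\gen(Q_t)$ that apply to all fine-tuning problems whenever $\rho_t\le\rho$ and one of the conditions below holds. The best such bound is of order $\min\{1,\sqrt{\Psi/N}\}$, with $\Psi$ as follows.
\begin{center}
\begin{tabular}{lccc}
\toprule
Condition & General $\rho$ & At convergence & At all times\\
\midrule
$D\le K$ & $K+\rho^2e^K$ & $K$ & $e^K$\\
$D'\le K$ & $e^K$ & $e^K$ & $e^K$\\
$\max\{D,D'\}\le K$ & $K+\rho^2K^2$ & $K$ & $K^2$\\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}

\begin{proof}[Proof of Corollary \ref{cor}]
By Theorems~\ref{thm:upper} and~\ref{thm:lower}, it suffices to estimate $\Psi_\rho$. The first constraint in eq.~\eqref{eq:feas} gives $a\le1+K$ and $ab\le ae^{K+1-a}\le e^K$. It admits the pairs $(1+K,1)$ and $(1,e^K)$. Hence
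\begin{equation}
\label{eq:forward}
\max\{1+K,\rho^2e^K\}\le\Psi_\rho(K,\infty)\le1+K+\rho^2e^K.
\end{equation}
Likewise, the second constraint with $K'=K$ gives $a\le ab\le e^K$ and admits $(e^K,1)$. Under both constraints, $a,b\le1+K$, and $a=b=1+K/2$ is admissible.
\end{proof}

\begin{remark}
The first row is a trade-off between data and training time. If $A$ and $C$ commute, the rate of eq.~\eqref{eq:ht} is recovered after time $D/(2\lambda_{\min}(A))$. Conversely, the examples have $\lambda_{\min}(A)\approx1$, and they can have constant error at any prescribed time between $\log3$ and $(K-\log N)/2$.
\end{remark}

\subsection{Impact of the parameter size}

The parameter size in Theorem~\ref{thm:lower} grows with $N$. We now keep it fixed.

\begin{theorem}
\label{thm:dim}
Let $d\ge3$, $K\ge1$, and $\tilde\Psi=d\log(1+e^K/d)$.

(1) For every fine-tuning problem with $d$ parameters, the following holds with probability at least $1-\delta$. If $D\le K$, then all $t\in[0,\infty]$ satisfy
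\[
|\gen(Q_t)|\le\sqrt{\frac{240\,\tilde\Psi+2\log(2/\delta)}{2N}}.
\]
(2) There is a universal constant $c_0>0$ such that, whenever $N\le c_0\tilde\Psi$, some fine-tuning problem with $d$ parameters and some fixed time $t$ satisfy $D\le K$ and $\gen(Q_t)\ge1/300$ with probability at least $0.9$.
\end{theorem}

\begin{remark}
\citet{he2022} also propose a dimension-dependent discrepancy with an additive term $d\log d$. Theorem~\ref{thm:dim} shows that a complexity of order $D+d\log d$ cannot control the transition. For example, $K=d$ gives $\tilde\Psi=\Theta(d^2)$.
\end{remark}

\subsection{Beyond the diffusion approximation}

In eq.~\eqref{eq:net}, the noise covariance is prescribed and the training loss is a surrogate. The next example uses the actual SGD iterates and evaluates them by the clipped training loss.

Let $d=N$, $x\sim\mathcal N(0,I)$, and $y=\langle\theta^*,x\rangle$. After a translation, we may take $\theta^*=0$. Let $l=\frac12(\langle\theta,x\rangle-y)^2$ and $\ell=\min\{1,2l\}$. SGD with label noise is
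\begin{equation}
\label{eq:sgd}
\theta^{(k+1)}=\theta^{(k)}-\eta\left(\langle\theta^{(k)},x_{i_k}\rangle-y_{i_k}-\sigma\zeta_k\right)x_{i_k},
\end{equation}
where $i_k$ is uniform on $\{1,\dots,N\}$ and $\zeta_k\sim\mathcal N(0,1)$, all independently. The Hessian is $A=\frac1N\sum_ix_ix_i^\top$, and the gradient covariance at the minimizer is $\sigma^2A$. The associated diffusion thus has $C=\eta\sigma^2A$. Almost surely, $Q_{FT}=\mathcal N(0,\tau I)$ with $\tau=\eta\sigma^2/2$. We initialize from
\[
Q_{PT}=\mathcal N(0,\ \tau I+\beta^2\be_1\be_1^\top),
\]
which differs from $Q_{FT}$ in a single variance. Let $Q^{(k)}$ be the distribution of $\theta^{(k)}$ given $S$.

\begin{theorem}
\label{thm:sgd}
For every $\alpha\in(0,1)$, there are constants $c,\sigma,\beta,T,K_0>0$ such that the following holds with $\eta=c/N$. Almost surely, $D\le\log N+K_0$. With probability tending to one as $N\to\infty$,
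\[
\hat{\mathcal R}(Q^{(k)})\le\alpha\quad\text{and}\quad\mathcal R(Q^{(k)})\ge1-\alpha\qquad\text{at }k=\lceil T/\eta\rceil,
\]
whereas $\limsup_{k\to\infty}\mathcal R(Q^{(k)})\le\alpha$.
\end{theorem}

\begin{remark}
Here eq.~\eqref{eq:ht} gives an error of $\mathcal O(\sqrt{\log N/N})$ for $Q_{FT}$. After a constant number of epochs, the empirical risk of SGD is already small, but its error is at least $1-2\alpha$. A small empirical risk is therefore no evidence that eq.~\eqref{eq:ht} has started to apply.
\end{remark}

\section{Discussion and future work}

The bound of \citet{he2022} is essentially optimal for the steady distribution, as a function of $D$. Along the transition, the same discrepancy still gives a guarantee, but at an exponential price. Several questions remain open.

\begin{itemize}
\item \textbf{Small errors in fixed dimension.} Theorem~\ref{thm:dim} is sharp for constant error. We do not determine the exact rate for fixed $d$ when $N\gg\tilde\Psi$. Its lower bound also uses a highly oscillating classifier, and smooth losses may behave better.
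\item \textbf{Mini-batch noise.} Theorem~\ref{thm:sgd} establishes the exponential price for SGD with label noise. The full lower bound in $(D,D',\rho)$ is proved only in the diffusion model, with a prescribed noise covariance.
\item \textbf{Other fine-tuning schedules.} In our examples, the exponential term comes from one poorly determined coordinate. It would be useful to know when fitting such coordinates first, as in \citet{kumar2022}, restores a bound linear in $D$.
\end{itemize}

\section{Proofs}
\label{sec:proofs}

Throughout this section, $f(x)=x-1-\log x$. This function is convex and non-negative. Since $f(x)=(\sqrt x-1)^2+2f(\sqrt x)$, we have $f(x)\ge(\sqrt x-1)^2$.

\subsection{Proof of Theorem \ref{thm:upper}}

We first recall the argument for the PAC-Bayesian bound.

\begin{proof}[Proof of Lemma \ref{lem:pb}]
Let $X_\theta$ be the generalization error of a fixed $\theta$, and let $g\sim\mathcal N(0,1)$ be independent of $S$. Hoeffding's lemma gives
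\[
\E e^{NX_\theta^2}=\E e^{\sqrt{2N}gX_\theta}\le\E e^{g^2/4}=\sqrt2.
\]
By Markov's inequality, $\E_{\theta\sim P}e^{NX_\theta^2}\le2/\delta$ with probability at least $1-\delta$. Jensen's inequality and the Donsker-Varadhan formula then give $N\gen(Q)^2\le\KL(Q\|P)+\log(2/\delta)$.
\end{proof}

Fix $S$ and $t$, and write $\rho=\rho_t$. Choose linear coordinates in which $Q_{PT}=\mathcal N(0,I)$ and $Q_{FT}=\mathcal N(m,\Sigma)$, where $\Sigma=\diag(\lambda_1,\dots,\lambda_d)$ and $\lambda_1$ is the largest entry. Then
\[
D=\sum_i\left(f(\lambda_i)+m_i^2\right),\qquad D'=\sum_i\left(f(1/\lambda_i)+m_i^2/\lambda_i\right).
\]
In these coordinates, $e^{-At}$ becomes $\Sigma^{1/2}U\Sigma^{-1/2}$ for a matrix $U$ with $\|U\|=\rho$. By eq.~\eqref{eq:qt},
\begin{equation}
\label{eq:white}
Q_t=\mathcal N\left(m-\Sigma^{1/2}U\Sigma^{-1/2}m,\ \Sigma^{1/2}\Gamma\Sigma^{1/2}\right),\qquad\Gamma=I+U(\Sigma^{-1}-I)U^\top.
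\end{equation}
We separate the contribution of the largest variance by setting
\[
\lambda=\max\{1,\lambda_1\},\qquad B=D-f(\lambda),\qquad B'=D'-f(1/\lambda).
\]

\begin{lemma}
\label{lem:jensen}
Let $h$ be convex on $(0,\infty)$ with $h(1)=0$, and let $x_1,\dots,x_d>0$. Then $H=I+U\diag(x_i-1)U^\top$ is positive definite, and $\tr h(H)\le\sum_i|U\be_i|^2h(x_i)$.
\end{lemma}

\begin{proof}
Let $v$ be a unit eigenvector of $H$ and $p_i=\langle v,U\be_i\rangle^2$. Then $\sum_ip_i\le1$, and the eigenvalue is the convex combination $(1-\sum_ip_i)\cdot1+\sum_ip_ix_i$. The value of $h$ there is at most $\sum_ip_ih(x_i)$. Summing over an orthonormal eigenbasis proves the claim.
\end{proof}

\begin{lemma}
\label{lem:path}
$D(Q_t,Q_{PT})\le1+4D+4\rho^2\lambda B'$.
\end{lemma}

\begin{proof}
Write $B'=F+m^\top\Sigma^{-1}m$, where $F=\sum_if(1/\lambda_i)-f(1/\lambda)\ge0$. By eq.~\eqref{eq:white}, the mean of $Q_t$ contributes at most $2|m|^2+2\rho^2\lambda\,m^\top\Sigma^{-1}m$ to $D(Q_t,Q_{PT})$. The covariance contributes
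\begin{equation}
\label{eq:cov}
\tr(\Sigma\Gamma)-d-\log\det(\Sigma\Gamma)=\tr f(\Sigma)+\tr f(\Gamma)+\tr\left((\Sigma-I)(\Gamma-I)\right).
\end{equation}
Lemma~\ref{lem:jensen} and $f(1/\lambda)\le f(\lambda)$ give $\tr f(\Gamma)\le\tr f(\Sigma)+\rho^2F$.

For the last term, let $\Gamma'=\Gamma+(1-1/\lambda)U\be_1\be_1^\top U^\top$. Lemma~\ref{lem:jensen} gives $\tr f(\Gamma')\le\rho^2F$. Since $I-\Sigma\preceq I$, we also have $\tr((\Sigma-I)(\Gamma-\Gamma'))\le1$.

Now let $0<x\le\lambda$ and $y>0$, and put $p=\sqrt x-1$ and $r=\sqrt y-1$. Then
\begin{align*}
(x-1)(y-1)&=(x-1)r^2+2(\sqrt x+1)pr\\
&\le\lambda r^2+4\sqrt\lambda\,|pr|\le2p^2+3\lambda r^2\le2f(x)+3\lambda f(y).
\end{align*}
The squared inner products between eigenbases of $\Sigma$ and $\Gamma'$ form a doubly stochastic matrix. Summing the last inequality with these weights gives
\[
\tr\left((\Sigma-I)(\Gamma'-I)\right)\le2\tr f(\Sigma)+3\lambda\rho^2F.
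\]
Hence eq.~\eqref{eq:cov} is at most $1+4\tr f(\Sigma)+4\rho^2\lambda F$. Adding the contribution of the mean proves the lemma.
\end{proof}

The next lemma is a variant of the reverse-divergence bound of \citet{zhang2021}.

\begin{lemma}
\label{lem:reverse}
$B'\le e(e^B-1)$ and $D\le e(e^{D'}-1)$.
\end{lemma}

\begin{proof}
The function $e^x/x-e-f(1/x)$ vanishes at $x=1$ and has derivative $(e^x-1)(x-1)/x^2$, so it is non-negative. Also $1/x\le e^x/x=e^{1+f(x)}$. For every real $\mu$, it follows that
\[
f(1/x)+\mu^2/x\le e^{1+f(x)}(1+\mu^2)-e\le e\left(e^{f(x)+\mu^2}-1\right).
\]
The map $s\mapsto e^s-1$ is superadditive on $[0,\infty)$. Summing over the coordinates therefore gives $D'\le e(e^D-1)$. Exchanging the two Gaussians gives the second claim.

If $\lambda=1$, the first claim is the inequality just proved. If $\lambda>1$, use $m_1^2/\lambda\le e(e^{m_1^2}-1)$ for the first coordinate and sum as before.
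\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Write $\Psi=\Psi_\rho(D,D')$. We exhibit two pairs that satisfy eq.~\eqref{eq:feas} with $(K,K')=(D,D')$.

First, take $a=\max\{1,(1+D)/e\}$ and $b=1$. Then $a-1\le D$, and $\log a\le D'$ by Lemma~\ref{lem:reverse}. Hence $1+D\le e\Psi$.

Second, take $a=\max\{1,\lambda/e\}$ and $b=1+B'/e$. Since $\log\lambda\le\lambda/e$, we have $a-1\le f(\lambda)$. Also $\log a\le f(1/\lambda)$ and $b-1\le B'$, while $\log b\le B$ by Lemma~\ref{lem:reverse}. So this pair is admissible, and $\rho^2\lambda B'\le e^2\rho^2ab\le e^2\Psi$.

Lemma~\ref{lem:path} now gives
\begin{equation}
\label{eq:41}
D(Q_t,Q_{PT})\le(4e+4e^2)\Psi\le41\,\Psi_{\rho_t}(D,D').
\end{equation}
Applying Lemma~\ref{lem:pb} with $P=Q_{PT}$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

We first solve the dynamics of the two-layer network.

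\begin{proof}[Proof of Lemma \ref{lem:net}]
With $u=\varepsilon\tilde u$, the diffusion reads
\[
\mathrm du=\left(-u+\varepsilon^2\langle V,w\rangle\right)\mathrm dt+\sqrt2\,\mathrm dW^0,\qquad
\mathrm dw=(uV-2w)\,\mathrm dt+2\,\mathrm dW^1,
\]
and its initial covariance is $\diag(1+\kappa,I)$. This linear system is stable and non-degenerate also at $\varepsilon=0$. Its propagator and its covariances, including the steady one, are thus continuous at $\varepsilon=0$. This proves the convergence statements, and we now set $\varepsilon=0$.

\emph{Moments.} We have $w_t=G_t+\xi_tV$, where $G_t$ is a stationary Ornstein-Uhlenbeck process with law $\mathcal N(0,I)$, independent of $u$, and $\xi_t=\int_0^te^{-2(t-s)}u_s\,\mathrm ds$. The covariance of $u$ is $\E u_su_{s'}=e^{-|s-s'|}+\kappa e^{-s-s'}$. Integrating it gives the stated values of $\E u^2$ and $\E u\xi$, and
\[
\E\xi_t^2-\kappa(q-q^2)^2=\int_0^t\!\!\int_0^te^{-2s-2s'-|s-s'|}\,\mathrm ds\,\mathrm ds',
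\]
which increases from $0$ to $1/6$.

\emph{Discrepancies.} Put $g=|V|$ and $r=g^2/18$. On the plane spanned by the head and the direction of $V$, the steady covariance is
\[
\begin{pmatrix}1&g/3\\g/3&1+g^2/6\end{pmatrix},
\]
with determinant $1+r$. On the orthogonal complement, both distributions are standard Gaussian. Therefore
\begin{align*}
D&=\frac1{1+\kappa}-1+\frac{g^2}6+\log\frac{1+\kappa}{1+r}\le\frac{g^2}6+\log(1+\kappa),\\
D'&=\kappa\,\frac{1+3r}{1+r}+\frac r{1+r}+\log\frac{1+r}{1+\kappa}\le3\kappa+\log(1+3r).
\end{align*}
The last step uses $e^x\le1+2x$ at $x=r/(1+r)\in[0,1]$.

\emph{Correlation.} Let $w'=w-uV$. The drifts of $u$ and $w'$ are $-u$ and $-2w'$. Hence the map in Remark~\ref{rem:rho} sends $F=c_1u+\langle c_2,w'\rangle$ to $q^2F+(q-q^2)c_1u$. Under the steady distribution, $\E u^2=1$, and the conditional variance of $u$ given $w'$ is
\[
1-\frac{(2g/3)^2}{1+g^2/2}\ge\frac19.
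\]
Thus $|c_1|\le3\|F\|_{L^2}$, and $\rho_t\le q^2+3(q-q^2)$.
\end{proof}

There are only finitely many samples $S$. Any strict inequality for the limits in Lemma~\ref{lem:net} therefore holds, for all the samples concerned, at one sufficiently small $\varepsilon>0$. This also applies to the risks below, because our evaluation losses are unchanged by positive rescaling of the head. We may thus work with the limits.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $(a,b)$ attain $\Psi=\Psi_\rho(K,K')$. Let $x$ be uniform on $\{\be_1,\dots,\be_{20N}\}$, and let $y$ be an independent uniform sign. In eq.~\eqref{eq:net}, take
\[
\phi(x,y)=\sqrt{a/N}\,yx,\qquad\kappa=b/12,\qquad\ell(\theta,z)=\mathbf 1\{y\,\tilde u\langle w,x\rangle\le0\}.
\]
Then $V_j=\sqrt{a/N}\,Y_j$, where $Y_j$ is the sum of the labels of the examples with input $\be_j$.

The expected number of ordered pairs $i\ne i'$ with $x_i=x_{i'}$ is at most $N/20$. With probability at least $0.9$, there are at most $N/2$ such pairs. Fix such a sample. Then $\sum_jY_j^2\le3N/2$, and at least $N/2$ inputs occur exactly once.

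\emph{The constraints.} Since $|V|^2/6\le a/4$, Lemma~\ref{lem:net} gives
\[
D\le a/4+\log(1+b/4),\qquad D'\le b/4+\log(1+a/4).
\]
If $b\le2$, the first bound is at most $(1+K)/4+\log(3/2)<K$. If $b>2$, it is at most $a-3/4+\log(3b/4)<a-1+\log b\le K$. By symmetry, $D'<K'$. Finally, $q=\rho/3$ gives $\rho_t<\rho$ when $\rho>0$. When $\rho=0$, we have $t=\infty$ and $\rho_t=0$ for every $\varepsilon$.

\emph{The error.} The label is independent of the input, so $\mathcal R(Q_t)=1/2$. Let $r_j$ be the correlation between $u$ and $w_j=G_j+\xi V_j$. It has the sign of $Y_j$. Two centered jointly Gaussian variables with correlation $r$ have opposite signs with probability $1/2-\arcsin(r)/\pi$. Hence
\[
\gen(Q_t)=\frac1{\pi N}\sum_jY_j\arcsin r_j,
\]
and every term is non-negative.

Put $v=1+\kappa q^2$ and $\chi=av/N$. Since $q\le1/3$, Lemma~\ref{lem:net} gives $\E u^2=v$, $\E u\xi\ge v/4$, and $\E\xi^2\le v$. When $|Y_j|=1$, we obtain $|r_j|\ge\frac14\sqrt{\chi/(1+\chi)}$. Moreover, $av=a(1+\rho^2b/108)\ge\Psi/108$. Therefore
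\[
\gen(Q_t)\ge\frac1{8\pi}\sqrt{\frac\chi{1+\chi}}\ge\frac1{8\pi\sqrt{109}}\min\left\{1,\sqrt{\Psi/N}\right\}.
\]
Since $8\pi\sqrt{109}<300$, the theorem follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:dim}}

\begin{proof}[Proof of part (1)]
If $D\le K$, eqs.~\eqref{eq:forward} and~\eqref{eq:41} give $D(Q_t,Q_{PT})\le82e^K$. When $e^K\le d$, we have $\tilde\Psi\ge e^K\log2$, and Lemma~\ref{lem:pb} with $P=Q_{PT}$ suffices.

Otherwise, let $s=1+e^K/d\ge2$ and $P=\mathcal N(0,s\Sigma_{PT})$. We use the coordinates of eq.~\eqref{eq:white}. Since $x\le2+2f(x)$,
\[
\E_{Q_t}|\theta|^2\le2d+2D(Q_t,Q_{PT})\le164\,ds.
\]
Lemma~\ref{lem:jensen} with $h=-\log$ gives $-\log\det\Gamma\le\sum_i\max\{0,\log\lambda_i\}$. Consequently,
\[
-\log\det(\Sigma\Gamma)\le\sum_i\max\{0,-\log\lambda_i\}\le\sum_i\left(1+f(\lambda_i)\right)\le d+K.
\]
Using $d\le\tilde\Psi/\log2$ and $K\le\log(1+e^K)\le\tilde\Psi$, we get
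\[
D(Q_t,P)=\frac{\E_{Q_t}|\theta|^2}s-d+d\log s-\log\det(\Sigma\Gamma)\le164d+\tilde\Psi+K\le240\,\tilde\Psi.
\]
Lemma~\ref{lem:pb} gives the claim.
\end{proof}

For the lower bound, each weight stores several labels as digits, and a sine function reads them. This is the classical device for obtaining large VC dimension from few parameters \citep{vapnik1995}. Here the digits are written by the diffusion itself.

\begin{proof}[Proof of part (2)]
Let $C_0\ge1$ be a large universal constant, and let $c_0$ be small in terms of $C_0$.

Suppose first that $e^K\le C_0d$. Since $\tilde\Psi\le e^K$, the choice $c_0\le1/(21C_0)$ ensures $N\le e^K$ and $20N+1\le d$. Apply Theorem~\ref{thm:lower} with $\rho=1$ and $K'=\infty$, padding $\phi$ with zero coordinates.

Now suppose that $e^K>C_0d$. Put
\[
\nu=10^{-3},\qquad p=d-2,\qquad s=\sqrt{e^K/(192p)},\qquad n=\left\lfloor\log_8(\nu^2s/4)\right\rfloor.
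\]
For large $C_0$, we have $n\ge\frac15\log(1+e^K/d)$. Since $p\ge d/3$, the choice $c_0\le\nu/15$ ensures $N\le\nu pn$.

Let the input $(j,k)$ be uniform on $\{1,\dots,p\}\times\{1,\dots,n\}$, and let $y$ be an independent uniform sign. Index the coordinates of $w$ by $0,\dots,p$. In eq.~\eqref{eq:net}, take $\kappa=e^K/12$ and
\[
\phi(z)=p^{-1/2}\left(\be_0/N+y\,8^{-k}\be_j\right),\qquad
\ell(\theta,z)=\mathbf 1\left\{y\sin\left(2\pi\,8^{k-1}w_j/w_0\right)\le0\right\},
\]
with $\ell=1$ if $w_0=0$. Then $V=p^{-1/2}(\be_0+\sum_jv_j\be_j)$, where $v_j=\sum_{i:j_i=j}y_i8^{-k_i}$ and $\E v_j^2\le\nu$. With probability at least $1-\nu$, we have $|V|^2\le2$, and so $D\le1/3+\log(1+e^K/12)<K$.

Take $t=\log2$. Then $\E\xi^2\ge\kappa/16$, so $w_0=G_0+\xi/\sqrt p$ has standard deviation at least $s$. Condition on one training example $(j,k,y)$. Modulo one,
\[
8^{k-1}\frac{w_j}{w_0}\equiv\frac y8+J+8^{k-1}\,\frac{G_j-v_jG_0}{w_0},
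\]
where $J$ is the sum of $y_i8^{k-1-k_i}$ over the other examples with $j_i=j$ and $k_i\ge k$. The example is classified correctly if each of the last two terms is smaller than $1/16$ in absolute value.

We have $\E|J|\le\nu/7$, $\Pr(|w_0|\le\nu s)\le\nu$, and $\E|G_j-v_jG_0|\le2$. By Markov's inequality, the example is misclassified with probability at most
\[
\frac{16\nu}7+\nu+\frac{32\cdot8^{n-1}}{\nu s}\le5\nu.
\]
Thus $\E\hat{\mathcal R}(Q_t)\le5\nu$, and $\hat{\mathcal R}(Q_t)<0.1$ with probability at least $0.95$. Since $\mathcal R(Q_t)=1/2$, both $D<K$ and $\gen(Q_t)>0.4$ hold with probability at least $0.9$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sgd}}

We use two facts about $A$ as $d=N\to\infty$. Its spectral distribution converges weakly, in probability, to $\mu(\mathrm ds)=\frac1{2\pi}\sqrt{(4-s)/s}\,\mathrm ds$ on $[0,4]$ \citep{mp1967}. Also, $\|A\|\to4$ in probability \citep{geman1980}.

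\begin{proof}
\emph{Constants.} For $j=0,1$, let $I_j=\int s^je^{-2Ts}\mu(\mathrm ds)$, and put $\gamma=\sqrt{I_1/I_0}$. Since $0$ lies in the support of $\mu$, we have $\gamma\to0$ as $T\to\infty$. Set
\[
\beta^2=(I_0I_1)^{-1/2},\qquad c=\min\{1/2,\gamma/\beta^2\},\qquad\sigma^2=2\gamma/c.
\]
Then $\tau=\gamma/N$, and
\[
D=f\Big(\frac\tau{\tau+\beta^2}\Big)\le\log\Big(1+\frac{\beta^2}\tau\Big)\le\log N+\log\Big(1+\frac{\beta^2}\gamma\Big).
\]

\emph{Comparison with gradient descent.} With probability tending to one, $A$ is positive definite, $\|A\|\le5$, and $\max_i|x_i|^2\le2N$. Fix such a sample. Then $\eta|x_i|^2\le2c\le1$, so $0\preceq I-\eta A\preceq I$ and
\begin{equation}
\label{eq:contract}
\frac1N\sum_i(I-\eta x_ix_i^\top)^2\preceq I-\eta A.
\end{equation}
By linearity, $\theta^{(k)}=\beta g\,p_k+r_k$. Here $p_k$ follows eq.~\eqref{eq:sgd} from $\be_1$ without label noise. The sequence $r_k$ follows eq.~\eqref{eq:sgd} from $\mathcal N(0,\tau I)$ with the same indices. The variable $g\sim\mathcal N(0,1)$ is independent of both.

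If $\E r_kr_k^\top\preceq2\tau I$, then eq.~\eqref{eq:contract} gives
\[
\E r_{k+1}r_{k+1}^\top\preceq2\tau(I-\eta A)+\eta^2\sigma^2A=2\tau I.
\]
By induction, $\E|r_k|^2\le2\gamma$ for all $k$.

Eq.~\eqref{eq:contract} also gives $\E|p_{k+1}|^2\le\E|p_k|^2-\eta\,\E p_k^\top Ap_k$. Hence $\eta\sum_k\E p_k^\top Ap_k\le1$ and $\E|p_k|^2\to0$. In particular,
\[
\limsup_{k\to\infty}\mathcal R(Q^{(k)})\le\limsup_{k\to\infty}\E|\theta^{(k)}|^2\le2\gamma.
\]
Let $\bar p_k=(I-\eta A)^k\be_1$. Then
\[
p_{k+1}-\bar p_{k+1}=(I-\eta A)(p_k-\bar p_k)-\eta(x_{i_k}x_{i_k}^\top-A)p_k.
\]
The last term is conditionally centered, with second moment at most $2c\eta\,\E p_k^\top Ap_k$. Summing gives $\E|p_k-\bar p_k|^2\le2c$. Therefore
\begin{equation}
\label{eq:close}
\theta^{(k)}=\beta g\,\bar p_k+\Delta_k,\qquad\E|\Delta_k|^2\le2c\beta^2+2\gamma\le4\gamma.
\end{equation}

\emph{The two risks.} Let $k=\lceil T/\eta\rceil$. As $N\to\infty$, $(1-\eta s)^{2k}\to e^{-2Ts}$ uniformly on $[0,5]$. The law of $A$ is rotation invariant. For bounded continuous $h$, the variable $\be_1^\top h(A)\be_1$ therefore has mean $\tr h(A)/N$ and variance $\mathcal O(1/N)$, conditionally on the spectrum. It follows that, in probability,
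\[
\beta^2|\bar p_k|^2\to\beta^2I_0=1/\gamma,\qquad\beta^2\bar p_k^\top A\bar p_k\to\beta^2I_1=\gamma.
\]
With probability tending to one, the first quantity is at least $1/(4\gamma)$ and the second is at most $2\gamma$. By eq.~\eqref{eq:close},
\[
\hat{\mathcal R}(Q^{(k)})\le\E\,\theta^{(k)\top}A\theta^{(k)}\le2\cdot2\gamma+2\cdot5\cdot4\gamma=44\gamma.
\]
On the other hand, $|g|\ge\gamma^{1/4}$ and $|\Delta_k|\le1$ hold together with probability at least $1-\gamma^{1/4}-4\gamma$. In that event, $|\theta^{(k)}|\ge\frac12\gamma^{-1/4}-1$. Every $\theta\ne0$ has expected risk at least $\Pr(|\langle\theta,x\rangle|\ge1)\ge1-1/|\theta|$. Hence $\mathcal R(Q^{(k)})$ is bounded below by a function of $\gamma$ that tends to one as $\gamma\to0$. Choosing $T$ large enough in terms of $\alpha$ finishes the proof.
\end{proof}

\end{document}
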